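# Best-Effort Transmission of I.I.D. Codewords at the Full Recharge Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-effort-transmit scheme of Ozel and Ulukus sends a code symbol if the battery can pay for it, and sends zero otherwise. If the symbols are i.i.d. with power strictly below the recharge rate, only finitely many are lost. We ask what happens at equality, when the transmitter may use the energy arrivals causally to choose its symbols but the symbols must remain exactly i.i.d. We assume an unlimited battery, i.i.d. arrivals with a finite third moment, and sub-Gaussian symbols. If the symbol energies and the arrivals have different variances, infinitely many symbols are lost, and the least expected energy of those lost in $n$ channel uses has order $\sqrt n$. If the variances agree and the distributions differ, this energy lies between constant multiples of $\log n$ and $\log^9 n$. In that case, the total number of lost symbols can be given finite moments of every order below one, but never a finite mean. Our *hidden-reserve* scheme alters a vanishing fraction of a random codeword. With a Gaussian codebook and matching variances, it achieves the capacity of the additive white Gaussian noise (AWGN) channel.

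## I. Introduction

An energy harvesting transmitter pays for each symbol out of a battery that is filled by a random recharge process. Ozel and Ulukus [1] showed that, with an unlimited battery and average recharge rate $P$, the AWGN channel still has capacity $\frac12\log(1+P)$. Their best-effort-transmit scheme draws i.i.d. symbols of power $P-\epsilon$ and replaces each unaffordable symbol by zero. By [1, Theorem 2], only finitely many replacements occur when $\epsilon>0$.

The margin $\epsilon$ leaves about $\epsilon n$ units of energy unused after $n$ channel uses. Without it, the difference between harvest and demand is a centered random walk, and symbols of total energy of order $\sqrt n$ are lost. This calculation assumes that the codeword is independent of the arrivals. A transmitter that observes its arrivals can correlate the two. It can trivially avoid all losses by giving up independence among the symbols, and it is remarked in [1, Section III] that the energy constraints force some such dependence. We ask how much is forced. If the symbols are exactly i.i.d. with power exactly $P$, and are chosen without knowledge of future arrivals, how much of the codeword must be lost?

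First, we consider a block of $n$ channel uses. Under the moment assumptions of Section II, the answer depends on whether a symbol energy and an energy arrival have the same variance. If they do not, the order $\sqrt n$ cannot be improved. If they do, the *hidden-reserve* scheme reduces the expected lost energy to $O(\log^9 n)$. No encoder does better than order $\log n$ unless the two distributions coincide. For a Gaussian codebook, the condition is that the arrivals have variance $2P^2$. It holds, for example, if $3P$ units arrive with probability $1/3$ and nothing arrives otherwise.

Second, we consider transmission that never ends. The same variance condition decides whether the conclusion of [1, Theorem 2] can be recovered at $\epsilon=0$. When the variances agree and the distributions differ, the number of lost symbols can have a finite moment of order $\alpha>0$ if and only if $\alpha<1$.

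### A. Relevant Literature

The results of [1] are developed further in [2]. Finite blocklength analyses of save-and-transmit use saving periods of order $\sqrt n$ [3], [4]. The closest work on best-effort transmission is by Fong, Yang and Yener [5]. Their Lemma 1 bounds the number of lost symbols by $O(1/\epsilon)$ at a fixed confidence level. In these analyses, the i.i.d. codeword is independent of the arrivals.

Our question is also a one-sided approximation problem for random walks. Komlós, Major and Tusnády [6] couple two walks with equal means and variances to within $O(\log n)$. Their coupling needs exponential moments and uses future increments, so a transmitter cannot implement it. Bártfai [7] gave the corresponding lower bound for two-sided distance. Our converse shares his idea of examining rare events in windows of logarithmic length, but it uses causality to obtain a one-sided conclusion. Causal couplings are studied in [8], and [9] gives quantitative random walk approximations in which a small look-ahead is allowed.

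We borrow several tools. The conditional law of a battery given its past outputs serves as a state variable in smart meter privacy [10]. Lemma 2 is in the spirit of atomic decompositions in harmonic analysis. The density $\kappa$ in Lemma 3 is the zero-bias density of Goldstein and Reinert [11]. Dominating a signed measure by a geometric series of convolutions is a device of Ruzsa and Székely [12], also used in [13].

## II. Best-Effort Transmission with Causal Energy Information

The arrivals $E_1,E_2,\ldots$ are i.i.d. and nonnegative, with law $\mu$ and mean $P>0$. Fix a law for the code symbol $X$ with $\mathbb EX^2=P$, and let $\nu$ be the law of $U=X^2$. We assume

$$
\mathbb E E_1^3<\infty,\qquad \mathbb E e^{\theta U}<\infty\ \text{ for some }\theta>0. \tag{1}
$$

The second condition covers Gaussian codebooks and all finite constellations. Let $\sigma_E^2$ and $\sigma_U^2$ be the variances of $\mu$ and $\nu$.

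A *causal i.i.d. encoder* produces each $X_k$ from $E_1,\ldots,E_k$ and from randomness independent of the arrivals, in such a way that $X_1,X_2,\ldots$ are i.i.d. with the prescribed law. The randomness may include a message and a random codebook.

Write $U_k=X_k^2$, $S_k=\sum_{i\le k}E_i$ and $T_k=\sum_{i\le k}U_i$. As in [1], the battery evolves by

$$
B_k=B_{k-1}+E_k-U_k\mathbf 1(U_k\le B_{k-1}),
$$

with $B_0=0$ unless stated otherwise. Symbol $k$ is *infeasible* if $U_k>B_{k-1}$, and zero is then sent in its place. Let $N_n$ be the number of infeasible symbols up to time $n$. Let $M_n$ be their total energy, which we call the *shortfall*. Then

$$
B_n=B_0+S_n-T_n+M_n. \tag{2}
$$

The shortfall is the squared distance between the channel input and the i.i.d. sequence $X^n$. When $B_0=0$, its mean is also the mean battery level. Applying (2) just before the last infeasible symbol gives

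$$
M_n\le\Big(\max_{0\le k<n}(T_k-S_k)+2\max_{k\le n}U_k-B_0\Big)^+. \tag{3}
$$

Logarithms are natural. The positive constants $c,C$ depend only on $\mu$ and $\nu$, and may change from line to line.

## III. The Minimum Shortfall

Let $M^*(n)$ be the infimum of $\mathbb EM_n$ over causal i.i.d. encoders. Since $M_1=U_1$, we have $M^*(n)\ge P$.

**Theorem 1.** *Assume (1), and let $n\ge2$.*

*(a) If $\sigma_E\ne\sigma_U$, then $c\sqrt n\le M^*(n)\le C\sqrt n$. Every causal i.i.d. encoder has $N_\infty=\infty$ almost surely.*

*(b) If $\sigma_E=\sigma_U$ and $\mu\ne\nu$, then*

$$
c\log n\le M^*(n)\le C\log^9 n.
$$

*There is a causal i.i.d. encoder with $\mathbb E(N_\infty+M_\infty)^\alpha<\infty$ for all $0<\alpha<1$. Every causal i.i.d. encoder has $\mathbb EN_\infty=\mathbb EM_\infty=\infty$.*

*(c) If $\mu=\nu$, then $M^*(n)=P$, and some causal i.i.d. encoder has $N_\infty\le1$.*

The achievability statements in (b) are proved in Sections IV and V. We prove the rest here.

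For (c), take $X_1$ independent of the arrivals and $U_k=E_{k-1}$ for $k\ge2$. Here and below, $X_k$ is obtained from $U_k$ by an independent draw from the conditional law of $X$ given $X^2$.

For the upper bound in (a), choose the symbols independently of the arrivals and apply Doob's inequality to (3). For the lower bound, (2) gives $M_n\ge(T_n-S_n)^+$. Since the means agree,

$$
2\,\mathbb EM_n\ge\mathbb E|T_n-S_n|\ge\big|\,\mathbb E|T_n-nP|-\mathbb E|S_n-nP|\,\big|. \tag{4}
$$

By the central limit theorem, the right side is $(|\sigma_U-\sigma_E|+o(1))\sqrt{2n/\pi}$. Finally, if $N_\infty<\infty$, then $T_k\le S_k+M_\infty$ for all $k$, with $M_\infty$ finite. If this has positive probability, the upper and lower halves of the law of the iterated logarithm give $\sigma_U\le\sigma_E$ and $\sigma_U\ge\sigma_E$, respectively.

### A. The Logarithmic Lower Bound

Suppose $\mu\ne\nu$. Choose $t>0$ such that $\varphi_E=\mathbb Ee^{-tE_1}$ and $\varphi_U=\mathbb Ee^{-tU}$ differ. Fix an encoder, and set

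$$
x=\mathbb EM_n,\qquad m=\left\lceil\frac{2tx+1}{|\log(\varphi_E/\varphi_U)|}\right\rceil .
$$

Consider a window $k+1,\ldots,k+m$ within the block. Let $S,T,M$ be the harvest, demand and shortfall in that window, so that $B_{k+m}=B_k+S-T+M\ge0$. By causality, $S$ is independent of $(B_k,U^k)$, where $U^k=(U_1,\ldots,U_k)$.

*Case 1: $\varphi_E>\varphi_U$.* Since $B_k+S\ge(T-M)^+$, we have $e^{-t(B_k+S)}\le e^{-tT}+tM$. Jensen's inequality and $\mathbb EB_k\le x$ give

$$
t\,\mathbb EM\ge e^{-tx}\varphi_E^m-\varphi_U^m\ge\varphi_U^m.
$$

Summing over disjoint windows yields $\lfloor n/m\rfloor\varphi_U^m\le tx$.

*Case 2: $\varphi_E<\varphi_U$.* Let $b_k=\mathbb E[B_k\mid U^k]$. Both $E_{k+1}$ and $U_{k+1}$ have conditional mean $P$ given $U^k$. By (2), $b_k$ is therefore a nonnegative submartingale, and Doob's inequality gives

$$
\Pr\Big(\max_{k\le n}b_k>2x\Big)\le\tfrac12. \tag{5}
$$

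On the other hand, $B_{k+m}+T\ge S$. Conditional Jensen's inequality gives $\mathbb E[e^{-t(b_{k+m}+T)}\mid U^k]\le\varphi_E^m$. Consequently,

$$
\begin{aligned}
\Pr(b_{k+m}>2x\mid U^k)&\ge\mathbb E\big[e^{-tT}\mathbf 1(b_{k+m}>2x)\mid U^k\big]\\
&\ge\varphi_U^m-e^{2tx}\varphi_E^m\ \ge\ \tfrac12\varphi_U^m.
\end{aligned}
$$

Applying this to successive windows and using (5), we obtain $(1-\varphi_U^m/2)^{\lfloor n/m\rfloor}\ge1/2$. Thus $\lfloor n/m\rfloor\varphi_U^m\le2\log2$.

Since $m\le C(1+x)$, both cases give $n\le e^{C(1+x)}$. Together with $x\ge P$, this proves $x\ge c\log n$, and hence $\mathbb EM_\infty=\infty$.

Now let $p_k$ be the probability that symbol $k$ is infeasible. Truncating $U_k$ at $C\log(k+1)$ and using (1),

$$
\mathbb EM_n\le C+C\sum_{k\le n}p_k\log(k+1).
$$

If $\sum_kp_k$ were finite, the right side would be $o(\log n)$. Hence $\mathbb EN_\infty=\infty$.

### B. The Role of the Third Moment

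The exponent three in (1) cannot be lowered. Suppose only that the variances are finite and equal. Let $\psi_E,\psi_U$ be the two characteristic functions at $\omega=n^{-1/2}$. Then $\psi_E/\psi_U=1+o(1/n)$, and $|\psi_U|^n$ is bounded away from zero. For large $n$, (4) gives

$$
2\omega\,\mathbb EM_n\ge|\psi_E^n-\psi_U^n|\ge cn|\psi_E-\psi_U|.
$$

The function $y-\sin y$ is nonnegative for $y\ge0$ and at least one for $y\ge2$. Since the means agree, $\operatorname{Im}(\psi_U-\psi_E)\ge\Pr(E_1\ge2/\omega)-C\omega^3$. Therefore

$$
M^*(n)\ge cn^{3/2}\Pr(E_1\ge2\sqrt n)-C.
$$

An arrival tail of order $y^{-p}$ with $2<p<3$ thus forces a polynomial shortfall.

## IV. The Hidden-Reserve Scheme

In this section, $\sigma_E=\sigma_U=\sigma>0$. This holds in case (b) of Theorem 1, since zero variances would give $\mu=\nu$. We let the encoder set aside $\eta$ units of energy per channel use, which will be needed in Section V.

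**Theorem 2.** *Assume (1) and $\sigma_E=\sigma_U>0$. Let $n$ be sufficiently large, $L=\log n$ and $0\le\eta\le n^{-3/4}$. There are a causal i.i.d. encoder and a random variable $W\ge0$ with the following properties.*

*(i) For every initial level $B_0\ge0$, outside an event of probability at most $Cn^{-2}$,*

$$
B_n\ge n\eta-W-16L^9,\qquad M_n\le(W+17L^9-B_0)^+,\qquad N_n\le C(M_n+L).
$$

*(ii) If $\eta=0$, then $\mathbb EW\le CL^9$. In general, for $0<\alpha<1$ and $y>0$,*

$$
\mathbb E[W^\alpha\mathbf 1(W>y)]\le CL^9\big(y^{\alpha-1}+\eta\, n^{(1+\alpha)/2}\big).
$$

*(iii) The encoder can be realized by editing an i.i.d. codeword $X'^n$ that has the prescribed law and is independent of the arrivals, with $\Pr(X_k\ne X_k')\le C/\sqrt L$ for every $k\le n$.*

The encoder draws a private, fictitious charge $Z_0$ and keeps the account

$$
Z_k=Z_0+S_k-T_k-k\eta.
$$

It chooses its symbols so that the conditional density of $Z_k$ given $U^k$ stays close to a fixed density with a light left tail. The account then rarely becomes very negative, so the demand never exceeds the harvest by much more than $Z_0$.

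The following count, which ignores logarithms and $\eta$, explains the construction. Each channel use perturbs the conditional density by convolution with $\mu-\nu$. We split this measure into pieces of width $R$ and size $R^{-3}$, all supported to the right of zero. Each piece can be erased in $R^2$ channel uses. The unerased pieces of width $R$ then have total size $R^{-1}$. They can be absorbed if $Z_0$ is of order $R$ with probability $R^{-1}$, so each dyadic width adds only a constant to $\mathbb EZ_0$.

We write $\delta_x$ for a point mass and $|H|$ for the variation of a signed measure $H$. The norm $\|\cdot\|$ is the total variation norm, or the $L^1$ norm for densities. A measure has *order $l$* if it integrates every polynomial of degree at most $l$ to zero. Set

$$
J=\lceil10L\rceil,\qquad R_i=2^iL^8\quad(0\le i\le J).
$$

In particular, $2^{-J}\le n^{-6}$.

### A. From Conditional Densities to an Encoder

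Since $Z_k+E_{k+1}=Z_{k+1}+U_{k+1}+\eta$, the conditional densities of $Z_k$ satisfy a linear equation. We first show that an approximate solution suffices.

**Lemma 1.** *Let $g_k(z;u^k)\ge0$, $0\le k\le n$, be measurable, with $\int g_k\,dz\le1$ and $\int g_0\,dz=1$. Put*

$$
p_k=g_k*\mu,\qquad q_k(v)=\int g_{k+1}(v-u-\eta;u^k,u)\,\nu(du).
$$

*There are a causal i.i.d. encoder with $Z_0\sim g_0$ and decreasing events $A_k$ such that*

$$
\Pr(A_k,\ Z_k\in dz\mid U^k)\le g_k(z;U^k)\,dz,\qquad
\Pr(A_n^c)\le\sum_{k<n}\mathbb E\|p_k-q_k\|. \tag{6}
$$

*Proof.* Call the encoder *active* on $A_k$, and let it start active. An active encoder observes $v=Z_k+E_{k+1}$. It remains active and chooses $U_{k+1}\in du$ with probability $a(u)\nu(du)$, where

$$
a(u)=\frac{g_{k+1}(v-u-\eta;U^k,u)}{\max\{p_k(v),q_k(v)\}}. \tag{7}
$$

We set $a=0$ if the denominator vanishes. With the remaining probability, the encoder becomes inactive.

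Suppose that, given $U^k$, the variable $Z_k$ has subdensity $f_k\le g_k$ on $A_k$. By causality, $v$ has subdensity $f_k*\mu\le p_k$. Hence, on $A_{k+1}$, the pair $(Z_{k+1},U_{k+1})$ has a subdensity $f_{k+1}\le g_{k+1}$ with respect to $dz\,\nu(du)$.

Let $w(u)=\int f_{k+1}\,dz\le1$. On $A_{k+1}^c$, which has conditional probability $\int(1-w)\,d\nu$, draw $U_{k+1}$ from the law proportional to $(1-w)\nu$. The law of $U_{k+1}$ given $U^k$ is then exactly $\nu$, and the induction continues. The conditional probability of becoming inactive at this step is at most $\int(p_k-q_k)^+$. ∎

### B. Splitting the Mismatch

We use A. A. Markov's inequality: if a polynomial $q$ has degree at most $J$ and $|q|\le1$ on $[0,R]$, then $|q^{(l)}|\le(2J^2/R)^l$ there. We also use the Hahn–Banach and Riesz theorems. They represent any linear functional on these polynomials by a signed measure on $[0,R]$ of the same norm.

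Let $\nu_\eta=\nu*\delta_\eta$ and $\Delta=\mu-\nu_\eta$.

**Lemma 2.** *We can write $\Delta=H_0+H_1+\cdots+H_J+H_\infty$, where $H_i$ has order $J$ and is supported on $[0,R_i]$ for $0\le i\le J$, and*

$$
\|H_0\|\le C,\qquad \|H_i\|\le C\Big(\frac{L^6}{R_i^3}+\frac{\eta L^2}{R_i}\Big)\quad(1\le i\le J),\qquad \|H_\infty\|\le Cn^{-6}.
$$

*Proof.* The measure $\Delta$ has mass zero. Its first two moments are $O(\eta)$, because the means and variances of $\mu$ and $\nu$ agree. Also, $\int x^3\,d|\Delta|\le C$.

Let $\Delta_i$ be the restriction of $\Delta$ to $[0,R_i]$. For $l\le2$, restriction changes the $l$th moment by at most $CR_i^{l-3}$. Put $\lambda=2J^2/R_i$, so that $1/R_i\le\lambda\le1$. If $\deg q\le J$ and $|q|\le1$ on $[0,R_i]$, a second-order Taylor expansion at zero gives

$$
\Big|\int q\,d\Delta_i\Big|\le C(\lambda^3+\eta\lambda).
$$

Hence some measure $\Pi_i$ on $[0,R_i]$, of norm at most $C(\lambda^3+\eta\lambda)$, has the same moments as $\Delta_i$ up to degree $J$. Take

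$$
H_0=\Delta_0-\Pi_0,\qquad H_i=\Delta_i-\Delta_{i-1}+\Pi_{i-1}-\Pi_i,\qquad H_\infty=\Delta-\Delta_J+\Pi_J,
$$

and use $\|\Delta-\Delta_i\|\le CR_i^{-3}$. ∎

### C. Erasing a Piece

Put $\xi=(P-U)/\sigma^2$ and $\xi_k=(P-U_k)/\sigma^2$. These variables have mean zero but are correlated with the symbol energy. This allows a piece to be exchanged for another piece multiplied by an average of the $\xi_k$.

**Lemma 3.** *There are a linear map $\Lambda$ and a measure $D$ of order $J$, with $\int|x|^{J+1}d|D|\le(CL^3)^{J+1}$, such that*

$$
\mathbb E[\xi\delta_U]*\Lambda H=(\nu+D)*H \tag{8}
$$

*for every measure $H$ of mass zero on an interval $[0,R]$. The measure $\Lambda H$ is supported on $[0,R+L^3]$ and has norm at most $2R\|H\|$. If $H$ has order $l\ge1$, then $\Lambda H$ has order $l-1$.*

*Proof.* The function $\kappa(x)=\mathbb E[\xi\mathbf 1(U\le x)]$ is nonnegative on $[0,\infty)$, integrates to $\mathbb E[U(U-P)]/\sigma^2=1$, and has an exponential tail. Near zero we can therefore expand

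$$
\frac{\mathbb Ee^{zU}}{\int e^{zx}\kappa(x)\,dx}=\sum_{l\ge0}F_lz^l,\qquad F_0=1,\quad|F_l|\le C^l.
$$

On polynomials of degree at most $J$ on $[0,L^3]$, the functional $q\mapsto\sum_lF_lq^{(l)}(0)$ has norm at most $\sum_l(2CJ^2/L^3)^l\le2$. Represent it by a measure $K$. Multiplying the power series shows that $D=\kappa*K-\nu$ has order $J$. The moment bound follows from Minkowski's inequality and the exponential tails of $\kappa$ and $\nu$.

Let $IH$ be the measure with density $H([0,x])$. It is supported on $[0,R]$ and has norm at most $R\|H\|$. Integration by parts shows that $I$ lowers the order by at most one. Since $I$ is convolution with Lebesgue measure on $[0,\infty)$, we have $\mathbb E[\xi\delta_U]*IH=\kappa*H$. Set $\Lambda H=K*IH$. ∎

Let $\theta_i=1/(8R_i)$. For $1\le i\le J$ and $0\le l\le J$, Lemma 3 shows that $\Lambda^lH_i$ has mass zero, is supported on $[0,2R_i]$, and satisfies

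$$
\theta_i^l\|\Lambda^lH_i\|\le2^{-l}\|H_i\|. \tag{9}
$$

A copy of $H_i$ created at time $j$ is erased in $J$ rounds of length $\ell_i=\lceil C_0R_i^2L\rceil$, with $C_0$ chosen below. At time $k\ge j$, write $k-j=l\ell_i+b$ with $0\le b<\ell_i$. Let $\zeta$ be the product, over the $l$ completed rounds, of the averages of $\xi_t$ in those rounds. For $l<J$, the current value of the copy is

$$
Q^i_{j,k}=\zeta\left[\Big(1-\frac b{\ell_i}\Big)\Lambda^lH_i+\frac1{\ell_i}\sum_{t=k-b+1}^{k}\xi_t\,\Lambda^{l+1}H_i\right].
$$

In particular, $Q^i_{j,j}=H_i$. At age $J\ell_i$, its value is $\zeta\Lambda^JH_i$. It then *expires*, and its value is zero from the next step on.

At every step before expiry, including the last step of a round,

$$
Q^i_{j,k+1}-Q^i_{j,k}=\frac\zeta{\ell_i}\big(\xi_{k+1}\Lambda^{l+1}H_i-\Lambda^lH_i\big). \tag{10}
$$

For i.i.d. $U_t\sim\nu$, (8) therefore gives

$$
\mathbb E\big[\delta_{U_{k+1}}*Q^i_{j,k+1}\mid U^k\big]=\nu*Q^i_{j,k}+\frac\zeta{\ell_i}\,D*\Lambda^lH_i. \tag{11}
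$$

Let $G_k$ be the event that both of the following hold:

- $U_t\le L^2$ for all $t\le k$.
- For every $i$, each sum of at most $\ell_i$ consecutive terms among $\xi_1,\ldots,\xi_k$ has absolute value at most $\theta_i\ell_i$.

By (1), $\mathbb Ee^{z\xi}\le e^{Cz^2}$ for small $|z|$. A given sum thus violates its bound with probability at most $2\exp(-c\ell_i/R_i^2)$. There are at most $Jn^2$ such conditions, so we can choose $C_0$ such that

$$
\Pr(G_n^c)\le n^{-4}. \tag{12}
$$

On $G_k$, we have $|\zeta|\le\theta_i^l$. At most $\min\{\ell_i,n\}$ copies of $H_i$ are in any one round. Hence

$$
\sum_{j\le k}|Q^i_{j,k}|\le\Gamma_i:=2\min\{\ell_i,n\}\sum_{l=0}^J\theta_i^l|\Lambda^lH_i|. \tag{13}
$$

The measure $\Gamma_i$ is deterministic and is supported on $[0,2R_i]$. By (9) and Lemma 2,

$$
\|\Gamma_i\|\le C\Big(\frac{L^7}{R_i}+\eta L^3\min\Big\{R_i,\frac n{R_i}\Big\}\Big). \tag{14}
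$$

Since $\eta\le n^{-3/4}$, the measure $\Gamma=\sum_{i=1}^J\Gamma_i$ has norm at most $C/L$.

### D. Construction of the Reserve

Let $\gamma=\sqrt L\,\|\Gamma\|\le1/2$, and define the probability measure

$$
h_0=(1-\gamma)\sum_{r\ge0}(\sqrt L\,\Gamma)^{*r}.
$$

It is supported on $[0,\infty)$ and satisfies $h_0*\Gamma\le h_0/\sqrt L$.

Next, let $s=2L^8$, and consider the density $\rho(z)=(\pi s)^{-1}\operatorname{sech}(z/s)$. The encoder draws $W\sim h_0$ and $V\sim\rho$ independently, and sets $Z_0=W+V$. Since $|(\log\rho)'|\le1/s$, the density $g_0=\rho*h_0$ satisfies

$$
g_0(z+x)\le e^{|x|/s}g_0(z). \tag{15}
$$

Cauchy's estimate on circles of radius $s$ gives $\|\rho^{(l)}\|\le C\,l!\,s^{-l}$. By Taylor's theorem, every measure $H$ of order $J$ satisfies

$$
\|\rho*H\|\le Cs^{-J-1}\int|x|^{J+1}d|H|.
$$

In particular,

$$
\|\rho*H_0\|+\|\rho*D\|\le Cn^{-6}. \tag{16}
$$

Now define recursively

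$$
h_k=h_0+\sum_{j=1}^k\sum_{i=1}^Jh_{j-1}*\delta_{-U_j-\eta}*Q^i_{j,k},\qquad g_k=(\rho*h_k)\,\mathbf 1(G_k). \tag{17}
$$

**Lemma 4.** *On $G_k$, the function $g_k$ is a probability density, and*

$$
|g_k-g_0|\le\frac4{\sqrt L}\,g_0. \tag{18}
$$

*The encoder that Lemma 1 builds from these functions has $\Pr(A_n^c)\le Cn^{-2}$.*

*Proof.* We prove (18) and $\|h_k\|\le2$ together, by induction on $k$. By (13), $\|h_k\|\le1+2\|\Gamma\|\le2$. By (13), (15) and $|\rho*h_{j-1}|\le2g_0$,

$$
|g_k-g_0|\le2e^{(L^2+1)/s}\,g_0*\Gamma\le\frac4{\sqrt L}\,g_0.
$$

Thus $g_k\ge0$. Its integral is one because every $Q^i_{j,k}$ has mass zero.

To apply (6), we compute $\mathbb E[\delta_{U_{k+1}+\eta}*h_{k+1}\mid U^k]$ on $G_k$. The copies created at time $k+1$ contribute exactly

$$
h_k*\sum_{i=1}^JH_i=h_k*(\mu-\nu_\eta-H_0-H_\infty).
$$

By (11), $h_0$ and the older copies contribute $h_k*\nu_\eta$, with two corrections. The first is $D$ convolved with a measure of norm at most $2\|\Gamma\|$. The second comes from expiring copies, of which there is at most one for each $i$. By (9), it has norm at most $C2^{-J}$.

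The terms $h_k*\nu_\eta$ cancel. Convolving with $\rho$ and using (16) and Lemma 2, we obtain

$$
\big\|\mathbb E[\delta_{U_{k+1}+\eta}*\rho*h_{k+1}\mid U^k]-g_k*\mu\big\|\le Cn^{-6}.
$$

It remains to account for the indicator in (17). On $G_k$, (10) and $\ell_i\ge4R_i$ imply $\|h_{k+1}\|\le C(1+|\xi_{k+1}|)$. By Hölder's inequality and (12),

$$
\mathbb E\big[\|h_{k+1}\|\,\mathbf 1(G_k\setminus G_{k+1})\big]\le C\Pr(G_n^c)^{3/4}\le Cn^{-3}.
$$

Outside $G_k$, both $g_k$ and $g_{k+1}$ vanish. Hence $\mathbb E\|p_k-q_k\|\le Cn^{-3}$, and we sum over $k$. ∎

### E. Proof of Theorem 2

By (6), $A_k\subseteq G_k$ almost surely. For an active encoder, (15), (18) and Jensen's inequality give

$$
p_k(v)\ge(1-4/\sqrt L)\,e^{-P/s}g_0(v).
$$

The numerator in (7) is at most $(1+4/\sqrt L)\,e^{(L^2+1)/s}g_0(v)$. Therefore

$$
a(u)\le1+C/\sqrt L\quad\text{for all }u. \tag{19}
$$

*Part (i).* We have $\Pr(|V|>8L^9)\le Cn^{-4}$. Since $W\ge0$, (6) and (18) give $\Pr(A_k,\ Z_k<-8L^9)\le Cn^{-4}$. Thus, outside an event of probability $Cn^{-2}$, the encoder remains active, every $U_k$ is at most $L^2$, and

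$$
T_k-S_k\le W+16L^9-k\eta\qquad(0\le k\le n).
$$

The bounds on $B_n$ and $M_n$ follow from (2) and (3).

To bound $N_n$, call time $k$ a *trial* if $A_{k-1}$ holds and $B_{k-1}<P$. Call the trial a *success* if $U_k\ge P$ or the encoder becomes inactive. Since $\nu([0,P))<1$, (19) shows that each trial succeeds with conditional probability bounded away from zero. For a small $c>0$, the process

$$
\exp(c\cdot\#\text{trials}-\#\text{successes})
$$

is therefore a supermartingale. Outside an event of probability $n^{-2}$, the number of trials is at most $C(\#\text{successes}+L)$.

On $A_n$, every success is an infeasible symbol of energy at least $P$. There are at most $M_n/P$ infeasible symbols of that energy, and every other infeasible symbol occurs at a trial. Hence $N_n\le C(M_n+L)$.

*Part (ii).* The variable $W$ is a sum of a geometric number of independent terms with law $\Gamma/\|\Gamma\|$. The expected number of terms is $\gamma/(1-\gamma)$. If $f$ is concave and nondecreasing with $f(0)=0$, subadditivity gives

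$$
\mathbb Ef(W)\le2\sqrt L\int f\,d\Gamma\le4\sqrt L\sum_{i=1}^Jf(R_i)\|\Gamma_i\|.
$$

For $\eta=0$, take $f(x)=x$ and use (14).

For the second claim, take $f(x)=\min\{xy^{\alpha-1},x^\alpha\}$, which dominates $x^\alpha\mathbf 1(x>y)$. Use $f(x)\le xy^{\alpha-1}$ with the first term of (14). With the second term, use $f(x)\le x^\alpha$ and $R^\alpha\min\{R,n/R\}\le n^{(1+\alpha)/2}$.

*Part (iii).* Consider the conditional law of $U_k$ given the encoder's past and $E_k$. By (19), its expected total variation distance from $\nu$ is at most $C/\sqrt L+\Pr(A_n^c)$. Generate $U_k$ by a maximal coupling with $(X_k')^2$, and then draw the activity indicator from its conditional law. Keep $X_k=X_k'$ when the energies agree. Otherwise, draw $X_k$ afresh given $U_k$. The joint law of the arrivals, the account and the symbols is unchanged. ∎

The upper bound in Theorem 1(b) now follows with $\eta=0$. Outside the exceptional event $F$ in (i), we have $M_n+N_n\le C(W+L^9)$. On $F$, Hölder's inequality gives

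$$
\mathbb E[(M_n+N_n)\mathbf 1_F]\le\mathbb E[(T_n+n)\mathbf 1_F]\le Cn\Pr(F)^{3/4}\le Cn^{-1/2}. \tag{20}
$$

Thus $\mathbb E(M_n+N_n)\le C\log^9n$.

## V. Transmission over an Infinite Horizon

We now complete the proof of Theorem 1(b). Divide time into epochs of lengths $n_j=2^j$, $j\ge j_0$, and let $y_j=e^{\sqrt j}$. In epoch $j$, run the encoder of Theorem 2 with $\eta=y_j/n_j$ and fresh randomness. Choose $j_0$ so large that the theorem applies and $17\log^9n_j\le y_j/12$ for all $j\ge j_0$.

The encoder does not use the actual battery level. The symbols of different epochs are therefore independent, and the whole sequence is i.i.d. We may apply Theorem 2(i) conditionally on the battery level at the start of each epoch.

Let $W_j$ and $F_j$ be the reserve and the exceptional event of epoch $j$. Call the epoch *clean* if $F_j$ does not occur and $W_j\le y_j/4$. If epoch $j-1$ is clean, it ends with at least $2y_{j-1}/3\ge y_j/3$ units in the battery. If epoch $j$ is clean as well, Theorem 2(i) shows that it has no infeasible symbol.

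Let $D_j$ be the number of infeasible symbols in epoch $j$ plus their energy, and let $T^{(j)}$ be the total demand in that epoch. For $j>j_0$,

$$
D_j\le(n_j+T^{(j)})\mathbf 1_{F_j}+CW_j\mathbf 1(W_j>y_j/4)+Cy_j\mathbf 1(\text{epoch }j-1\text{ is not clean}).
$$

Fix $0<\alpha<1$. By Theorem 2(ii),

$$
\beta_j:=\mathbb E[W_j^\alpha\mathbf 1(W_j>y_j/4)]\le Cj^9\big(y_j^{\alpha-1}+y_j2^{-j(1-\alpha)/2}\big),
$$

which is summable. Epoch $j$ fails to be clean with probability at most $C4^{-j}+C\beta_jy_j^{-\alpha}$. Using (20), we obtain

$$
\mathbb ED_j^\alpha\le C\big(2^{-j/2}+\beta_j+\beta_{j-1}\big).
$$

The first epoch has $\mathbb ED_{j_0}<\infty$. Since $(\sum_jD_j)^\alpha\le\sum_jD_j^\alpha$, it follows that $\mathbb E(N_\infty+M_\infty)^\alpha<\infty$. The encoder does not depend on $\alpha$, so Theorem 1 is proved.

## VI. Communication over the AWGN Channel

Let $X\sim\mathcal N(0,P)$, so that $\sigma_U^2=2P^2$. The receiver observes $Y^n$, the sum of the best-effort input $\tilde X^n$ and independent standard Gaussian noise.

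**Theorem 3.** *Suppose the arrivals have variance $2P^2$ and a finite third moment.*

*(a) Applied to a random Gaussian codebook of power exactly $P$, the encoder of Section IV with $\eta=0$ and the encoder of Section V each achieve every rate below $\frac12\log(1+P)$.*

*(b) The first of these encoders gives $I(\tilde X^n;Y^n)\ge\frac n2\log(1+P)-C\log^9n$.*

*(c) If the second is preceded by $h$ silent channel uses, the probability that any symbol is ever infeasible is $O(h^{-\alpha})$ for every $\alpha<1$.*

*Proof.* (a) Apply the editing of Theorem 2(iii) to the codeword $X'^n$ of the message. The expected fraction of edits tends to zero, so the Cauchy–Schwarz inequality gives $\mathbb E\|X^n-X'^n\|_2^2=o(n)$. Also, $\|\tilde X^n-X^n\|_2^2=M_n=o(n)$ in probability. Define

$$
\imath(x;y)=\frac n2\log(1+P)+\frac{\|y\|_2^2}{2(1+P)}-\frac{\|y-x\|_2^2}2.
$$

Then $\imath(X'^n;Y^n)/n\to\frac12\log(1+P)$ in probability. Any other codeword $\bar X^n$ is independent of $Y^n$ and satisfies $\mathbb Ee^{\imath(\bar X^n;y)}=1$ for every $y$. Decode by comparing $\imath/n$ with a threshold strictly between the rate and the capacity. By Markov's inequality and a union bound, the error probability tends to zero.

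(b) Let $\Phi$ be the law of $n$ i.i.d. $\mathcal N(0,1+P)$ variables. It is the output law for the input $X^n$. Convexity of relative entropy gives $\mathrm{KL}(P_{Y^n}\|\Phi)\le\mathbb EM_n/2$. Since $\mathbb E\|\tilde X^n\|_2^2=nP-\mathbb EM_n$,

$$
I(\tilde X^n;Y^n)=\frac n2\log(1+P)-\frac{\mathbb EM_n}{2(1+P)}-\mathrm{KL}(P_{Y^n}\|\Phi)\ge\frac n2\log(1+P)-\mathbb EM_n.
$$

(c) Let $M_\infty$ be the shortfall that the same symbols would incur from an empty battery. Since $B_k\ge E_k$, (2) gives $T_k-S_{k-1}\le M_\infty$ for all $k$. No symbol is infeasible if the saved energy is at least $M_\infty$. By Chebyshev's inequality, the saved energy is below $hP/2$ with probability $O(1/h)$. By Section V, $\Pr(M_\infty>hP/2)=O(h^{-\alpha})$. ∎

The save-and-transmit scheme of [1] is stated with power exactly $P$ and an arbitrary saving period $h(n)=o(n)$ that tends to infinity. For codewords independent of the arrivals, the central limit theorem shows that $h(n)/\sqrt n\to\infty$ is in fact necessary. Part (c) shows that, with matching variances and causal editing, every such $h(n)$ does suffice.

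## VII. Conclusion

We studied best-effort transmission of exactly i.i.d. symbols at the full recharge rate, for sub-Gaussian symbols and i.i.d. arrivals with a finite third moment. A causal encoder can limit the infeasible symbols to finitely many exactly when the symbol energies and the arrivals have the same variance. In that case, the expected shortfall can be made polylogarithmic in the block length. Unless the two distributions coincide, it is at least logarithmic, and the critical moment order of the total number of infeasible symbols is exactly one. We have not determined the exact power of the logarithm, and the exponent nine is not optimized.
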